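# Characterizing the Theories over Which Most General Rewriting Simulates Logically Constrained Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of logically constrained term rewrite systems (LCTRSs) rewrite constrained terms, and the original definition allows arbitrary equivalence transformations around every step. Takahata, Schöpf, Nishida, and Aoto replaced this relation by most general rewriting, which is finitely branching and close to what tools implement, but proves less. We determine when the lost power can be regained by transforming the rules.

Fix a model with finitely many sorts and operations. We ask that every finite left-linear LCTRS have a finite, left-linear, conservative extension whose most general steps find a common reduct, over the original signature, for every joinable constrained equation. This holds exactly when witnesses for constraints can be computed by straight-line programs over finitely many kinds of instructions. For model complete theories, it holds exactly when the theory, after naming finitely many values, is finitely axiomatizable over its universal part. Such simulations therefore exist for bit vectors, dense order, and integer difference logic. They do not exist for pure equality, linear integer arithmetic, or linear or nonlinear real arithmetic.

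Over linear integer arithmetic, we give a terminating and confluent LCTRS for which every finite, sound, left-linear replacement fails, even with case splitting. Over finite models, simulation with polynomial overhead is possible if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

## 1 Introduction

Logically constrained term rewriting [7] adds built-in data to term rewriting by guarding rules with constraints over a fixed model. Its main analysis methods, including confluence criteria [13, 15], completion [18], and rewriting induction [5], rewrite *constrained terms*, each of which stands for a set of terms. They use the relation $\xrightarrow{\sim}$ of Kop and Nishida, which may replace a constrained term by any equivalent one before and after a step. This relation is infinitely branching.

Takahata, Schöpf, Nishida, and Aoto [17] introduced *most general rewriting* as a tractable substitute. It has one reduct per rule and position, up to equivalence. For left-linear rules, it commutes with equivalence once values have been moved out of left-hand sides. They show that the result of an original rule application is subsumed by a most general reduct, and suggest that tools working this way give up little.

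Subsumption of single steps, however, does not extend to sequences.

**Example 1.1.** Take the rules $\mathsf a\to\mathsf f(y)$ and $\mathsf f(y)\to\mathsf b\ [y=0]$. Then $\mathsf a\xrightarrow{\sim}\mathsf f(0)\xrightarrow{\sim}\mathsf b$. The most general reduct of $\mathsf a$ is $\mathsf f(y)$ with $y$ unconstrained, and the second rule does not apply to it. Adding the rule $\mathsf a\to\mathsf f(0)$ repairs the loss.

Commutation was also recovered by a rule transformation, so one may hope that some transformation always recovers the full relation. The next system looks equally harmless.

**Example 1.2.** The integer LCTRS $\mathcal R_{\mathsf{mod}}$ computes remainders after guessing a quotient $y$. All its variables range over values.

$$
\begin{aligned}
\mathsf{mod}(x,k)&\to\mathsf{sub}(x,y,k,k) &&[k>0]\\
\mathsf{sub}(x,y,k,i)&\to\mathsf{sub}(x',y,k,i') &&[i>0\wedge x'=x-y\wedge i'=i-1]\\
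\mathsf{sub}(x,y,k,i)&\to\mathsf{rem}(x,k) &&[i=0]\\
\mathsf{rem}(x,k)&\to\mathsf{rem}(x',k) &&[0<k\le x\wedge x'=x-k]\\
\mathsf{rem}(x,k)&\to\mathsf{rem}(x',k) &&[x<0<k\wedge x'=x+k]\\
\mathsf{rem}(x,k)&\to\mathsf{res}(x) &&[0\le x<k]
\end{aligned}
$$

For each integer $k\ge1$, the original relation joins the equation

$$e_k:\quad \mathsf{mod}(x,k)\approx\mathsf{res}(0)\ \ [x=y+\dots+y]\qquad(k\text{ summands}).$$

We shall see that no finite sound left-linear LCTRS over linear integer arithmetic joins all $e_k$ by most general steps, even with new function symbols and case splitting.

In this paper we characterize the models over which a repair always exists. Systems are finite, and models have finitely many sorts and non-value symbols. Our results are as follows.

1. Every left-linear LCTRS has a conservative simulation by most general steps if and only if the model has a *witness basis*, a finite set of instructions from which witnesses for all constraints can be computed (Theorem 5.2). The condition is necessary already for finding common reducts over the original signature. It suffices for reproducing $\xrightarrow{\sim}^*$ exactly, for targets whose values lie in a prescribed finite set.
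2. A model with a model complete theory has a witness basis if and only if, with finitely many values named, its theory is finitely axiomatizable over its universal part (Theorem 6.1). Corollary 6.2 classifies the usual models.
3. The failure in Example 1.2 persists if only soundness is required of the simulating system (Theorem 7.2).
4. Over finite models, simulations with polynomial overhead exist if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 7.3).

All four results come from one difference between the two relations. An original step may choose the value of an extra variable with the rest of the derivation in view. A most general step must accept every value that the guard permits, so a suitable value has to be computed first.

Section 2 fixes notation, and Section 3 describes the original relation exactly. Sections 4 and 5 prove the two directions of the characterization. Section 6 gives its model-theoretic form, and Section 7 treats case splitting. Section 8 discusses related work, and Section 9 concludes.

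## 2 Preliminaries

**Logically Constrained Rewrite Systems.** We follow [17]. A signature consists of theory sorts and symbols, interpreted in a fixed model $\mathcal M$, and of term sorts and symbols. Every element of $\mathcal M$ is a constant, called a *value*, and $\mathcal Val$ is the set of values. The model has the sort $\mathsf{Bool}$, the usual connectives, and equality on each sort. A *constraint* is a theory term of sort $\mathsf{Bool}$. An expression is *value-free* if it contains no value.

*All signatures have finitely many sorts and finitely many non-value symbols.* The letter $C$ denotes a finite set of values containing $\mathsf{true}$ and $\mathsf{false}$.

A *rule* $\rho$ has the form $\Pi Z.\ \ell\to r\ [\pi]$. The *logical variables* in $Z$ have theory sorts, and

$$(\mathcal Var(r)\setminus\mathcal Var(\ell))\cup\mathcal Var(\pi)\subseteq Z\subseteq\mathcal Var(\ell,r,\pi).$$

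The term $\ell$ is neither a variable nor a value. As in [17], its root may be a theory symbol. The logical variables occurring in $\ell$ are the *inputs* of $\rho$, and the other logical variables are its *outputs*. An *LCTRS* is a finite set of rules that contains the calculation rules $f(\vec u)\to z\ [z=f(\vec u)]$ for the non-value theory symbols $f$.

On terms, $s\to_{\rho,p}t$ holds if $s|_p=\ell\sigma$ and $t=s[r\sigma]_p$, where $\sigma(Z)\subseteq\mathcal Val$ and $\pi\sigma$ is true. A *trace* $w$ is a finite sequence of pairs $(\rho,p)$. We write $\to_w$ for the corresponding composition, and call $t$ a *$w$-reduct* of $s$ if $s\to_w t$.

A rule or LCTRS is *admissible* if its left-hand sides are linear and value-free. A left-linear rule becomes admissible when each value occurrence $c$ in $\ell$ is replaced by a fresh logical variable $u$ and $u=c$ is added to $\pi$ [17]. This does not change the steps on terms.

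**Constrained Terms.** A *constrained term* is an expression $a=\Pi X.\ s\ [\varphi]$, where $X$ consists of variables of theory sorts and $\mathcal Var(\varphi)\subseteq X\subseteq\mathcal Var(s,\varphi)$. We always assume that $\varphi$ is satisfiable. Reading the variables in $X\setminus\mathcal Var(s)$ existentially gives the existentially constrained terms of [16, 17]. The set of *instances* of $a$ is

$$[\![a]\!]=\{s\tau\mid \tau\colon X\to\mathcal Val,\ \varphi\tau\text{ is true}\}.$$

As in [15], we write $a\sim b$ if $[\![a]\!]=[\![b]\!]$. The equivalence of [16, 17] additionally permits renaming the non-logical variables. All relations below are closed under renaming, so this makes no difference to joinability and adds only a final renaming to reachability.

An *equation* is a term whose root is a binary term symbol $\approx$. It is *trivial* if it has the form $t\approx t$. A constrained equation is trivial if all its instances are.

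**Rewriting Constrained Terms.** Let $a=\Pi X.\ s\ [\varphi]$, and let $\rho=\Pi Z.\ \ell\to r\ [\pi]$ be renamed with fresh variables. In the following reducts, logical variables that no longer occur are dropped.

A *base step* at $(\rho,p)$ rewrites $a$ to $\Pi X.\ s[r\sigma]_p\ [\varphi]$, provided that $s|_p=\ell\sigma$, $\sigma(Z)\subseteq\mathcal Val\cup X$, and $\varphi\Rightarrow\pi\sigma$ is valid. The *original relation* $\xrightarrow{\sim}_{\rho,p}$ is a base step preceded and followed by $\sim$. We compose it along traces, letting the empty trace denote $\sim$, and write $\xrightarrow{\sim}^*$ for the union over all traces. A constrained equation $e$ is *joinable* if $e\xrightarrow{\sim}^*e'$ for some trivial $e'$.

Now let $\rho$ be left-linear with outputs $\vec z$. Suppose that $s|_p=\ell\gamma$, where $\gamma$ has domain $\mathcal Var(\ell)$ and maps the inputs into $\mathcal Val\cup X$. If $\varphi\Rightarrow\exists\vec z.\,\pi\gamma$ is valid, there is a *most general step* [17]

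$$a\rightarrowtail_{\rho,p}\Pi (X\cup\{\vec z\}).\ s[r\gamma]_p\ [\varphi\wedge\pi\gamma].$$

We use the following description of these steps; compare [3].

**Lemma 2.1 (Instances of Most General Reducts).** *Let $\rho$ be admissible. There is a step $a\rightarrowtail_{\rho,p}b$ if and only if every instance of $a$ has a $(\rho,p)$-reduct. In that case $[\![b]\!]$ is the set of all these reducts.*

*Proof.* The term $\ell$ is linear and value-free. So it matches an instance $s\tau$ at $p$, with values for its inputs, exactly when a matcher $\gamma$ as above exists. The reducts of $s\tau$ are then the terms $(s[r\gamma]_p)\tau'$, where $\tau'$ extends $\tau$ to $\vec z$ and satisfies $\pi\gamma$. Both claims follow. ∎

Thus interleaving most general steps with $\sim$ adds no power. The description of $[\![b]\!]$ also holds for a step with a left-linear rule that has values on the left. Up to $\sim$, such a step is therefore a step with the admissible version of the rule. Hence our negative results for admissible systems extend to all left-linear ones.

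**Skeletons.** The *skeleton* of a term is obtained by replacing every value occurrence by a hole of the same sort. We write $S[\vec v]$ for the result of filling the holes of $S$. A set of terms is *$C$-definable* if it equals $\{S[\vec v]\mid\mathcal M\models\exists\vec y.\,\varphi(\vec v,\vec y)\}$ for some skeleton $S$ and constraint $\varphi$ with values in $C$.

If the values of $a$ lie in $C$, then $[\![a]\!]$ is $C$-definable. Conversely, every non-empty definable set is of the form $[\![a]\!]$. The trivial equations with a given skeleton form a $C$-definable set for every $C$.

## 3 Characterizing the Original Rewrite Relation

We first determine what has to be simulated. The rules in this section need not be left-linear.

**Lemma 3.1 (Generic Steps).** *Suppose that some term with skeleton $S$ has a $(\rho,p)$-reduct, and let $C$ contain the values of $\rho$. There are a skeleton $S'$, a constraint $\chi$ with values in $C$, and tuples $\vec u,\vec u'$ over $\mathcal Var(\chi)\cup C$ with the following properties.*

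1. *$S[\vec v]\to_{\rho,p}t$ if and only if $\vec v=\vec u\tau$ and $t=S'[\vec u'\tau]$ for a valuation $\tau$ satisfying $\chi$.*
2. *Let $\chi\wedge\psi$ be satisfiable, and let its set $X$ of variables be disjoint from the variables of $S$. Then there is a base step at $(\rho,p)$ from $\Pi X.\,S[\vec u]\,[\chi\wedge\psi]$ to $\Pi X.\,S'[\vec u']\,[\chi\wedge\psi]$.*

*Proof.* Name the holes of $S$ by fresh variables $\vec x$. Whether $\ell$ matches $S[\vec v]|_p$, with values for its inputs, depends on $\vec v$ only through a conjunction of equations. Repeated variables of $\ell$ contribute equations $x_i=x_j$, and values of $\ell$ contribute equations $x_i=c$. By assumption these equations have a solution. Let $\mu$ be a most general unifier, and put $\vec u=\vec x\mu$.

Then $S[\vec u]|_p=\ell\sigma$, where $\sigma$ maps the inputs to entries of $\vec u$. Let $\sigma$ map the outputs to distinct fresh variables $\vec z$. Write $(S[\vec u])[r\sigma]_p$ as $S'[\vec u']$, with holes at all values and all variables from $\vec u,\vec z$. Let $\chi$ be the conjunction of $\pi\sigma$ and the equations $y=y$ for the variables $y$ in $\vec u,\vec z$. Both claims now follow from the definitions. ∎

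By iteration, all $w$-reducts of terms with skeleton $S$ have one skeleton $S_w$. Moreover, the relation $S[\vec v]\to_w S_w[\vec v']$ is defined by an existential formula whose values lie in any $C$ containing those of the rules.

**Theorem 3.2 (Characterization of Original Derivations).** *For constrained terms $a,b$ and a trace $w$, we have $a\xrightarrow{\sim}_w b$ if and only if*

1. *every instance of $a$ has a $w$-reduct in $[\![b]\!]$, and*
2. *every instance of $b$ is a $w$-reduct of an instance of $a$.*

*Proof.* Consider a base step from $\Pi X.\,s\,[\varphi]$ to a constrained term with term part $t$. Every $\tau\colon X\to\mathcal Val$ satisfying $\varphi$ gives $s\tau\to_{\rho,p}t\tau$, and these steps cover all instances on both sides. The two conditions are preserved by $\sim$ and by composition, so they are necessary.

For the converse we use induction on $w$. For the empty trace, the conditions say that $a\sim b$.

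Let $w=(\rho,p)$. Let $[\![a]\!]$ be defined by $S$ and $\exists\vec y.\,\alpha(\vec x,\vec y)$, and apply Lemma 3.1. By (1), the skeleton of $[\![b]\!]$ is $S'$; let $\exists\vec y'.\,\beta(\vec x',\vec y')$ define this set. With $\vec y,\vec y'$ fresh, put

$$\psi=\alpha(\vec u,\vec y)\wedge\beta(\vec u',\vec y').$$

Consider the base step in Lemma 3.1(2). The instances of its source are the members of $[\![a]\!]$ that have a reduct in $[\![b]\!]$. The instances of its target are the members of $[\![b]\!]$ that are reducts of members of $[\![a]\!]$. By (1) and (2), source and target are equivalent to $a$ and $b$.

Finally, let $w=(\rho,p)w'$ with $w'$ non-empty. Consider the $(\rho,p)$-reducts of instances of $a$ that have a $w'$-reduct in $[\![b]\!]$. They form a non-empty definable set, say $[\![c]\!]$. Both conditions hold for $a,c$ and $(\rho,p)$, and for $c,b$ and $w'$. The induction hypothesis applies to each pair. ∎

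**Corollary 3.3.** *A constrained equation $e$ is joinable if and only if there is one trace $w$ such that every instance of $e$ has a trivial $w$-reduct.*

*Proof.* Necessity is condition (1). For sufficiency, let $[\![b]\!]$ be the definable set of trivial $w$-reducts of instances of $e$. ∎

Only finitely many traces of a given length apply to a skeleton, and for each of them the conditions above are $\forall\exists$-sentences. So the original relation can be explored by a finitely branching search over traces. That search keeps the source and the current term related until a final test. Most general rewriting keeps only the current constrained term, and we now ask when this suffices.

## 4 Simulation via Witness Bases

We introduce the condition on the model and construct a simulating LCTRS from it.

**Definition 4.1 (Programs and Witness Bases).** A *scheme* $\gamma(\vec u;\vec z)$ is a constraint with lists of *inputs* $\vec u$ and *outputs* $\vec z$. These variables are pairwise distinct and include all variables of $\gamma$.

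For a set $G$ of schemes, a *$G$-program* with inputs $\vec x$ is a sequence of instructions

$$\gamma_1(\vec u_1;\vec z_1),\ \dots,\ \gamma_n(\vec u_n;\vec z_n),$$

together with a tuple of its variables, called the result variables. Each instruction is an instance of a scheme in $G$. Its outputs $\vec z_i$ are fresh and distinct, and its inputs $\vec u_i$ are taken from $\vec x,\vec z_1,\dots,\vec z_{i-1}$, with repetitions allowed.

A *run of length $i$ on $\vec v$* is a valuation of $\vec x,\vec z_1,\dots,\vec z_i$ that maps $\vec x$ to $\vec v$ and satisfies the first $i$ instructions. The program is *safe* on $\vec v$ if every run of length $i<n$ extends to one of length $i+1$. Its *results* on $\vec v$ are the tuples of values that runs of length $n$ give to the result variables.

The program *solves* a constraint $\theta(\vec x;\vec y)$ if, on every $\vec v$ satisfying $\exists\vec y.\,\theta$, it is safe and each result $\vec d$ satisfies $\theta(\vec v,\vec d)$. It solves $\theta$ *exactly* if, in addition, each such $\vec d$ is a result. A *witness basis* of $\mathcal M$ is a finite set $G$ such that every value-free constraint $\theta(\vec x;\vec y)$ is solved by a $G$-program.

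The finite set $E_C$ of *elementary schemes* consists of the following, each with output $z$:

- $z=f(\vec u)$ for each non-value theory symbol $f$, and $z=c$ for each $c\in C$;
- the free choice $z=z$ for each theory sort;
- the selection $(u_0\wedge z=u_1)\vee(\neg u_0\wedge z=u_2)$ for each theory sort.

**Example 4.2.** Over $(\mathbb Q,<)$, consider $\bigwedge_i y\ne x_i$. A program solves this constraint by computing the maximum of the $x_i$ with comparisons and selections, and then calling the scheme $u<z$. The same schemes work for any number of inputs.

**Lemma 4.3 (Exact Programs).** *If $G\supseteq E_C$ is a witness basis, then every constraint $\theta(\vec x;\vec y)$ with values in $C$ is solved exactly by a $G$-program.*

*Proof.* Load the values of $\theta$ into variables and treat them as further inputs. A program for the resulting value-free constraint yields a witness $\vec y_0$. Choose $\vec y_1$ freely, and evaluate $\theta(\vec x,\vec y_1)$ by elementary instructions. Select $\vec y_1$ if the outcome is true, and $\vec y_0$ otherwise. ∎

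An LCTRS $\mathcal R'$ is *conservative* over an LCTRS $\mathcal R$ with signature $\Sigma$ if its signature extends $\Sigma$ by term sorts and term symbols only, and $s\to^*_{\mathcal R'}t$ implies $s\to^*_{\mathcal R}t$ for all $\Sigma$-terms $s,t$.

**Definition 4.4 (Simulating System).** Let $\mathcal R$ be an admissible LCTRS over $\Sigma$, and let $G$ be a finite set of schemes. Add a sort $\mathsf{List}$, a constant $\mathsf{nil}$, and a constructor "$:$" for each theory sort. For each sort $\iota$ of $\Sigma$, add a *carrier* symbol $\langle\cdot,\cdot\rangle\colon\mathsf{List}\times\iota\to\iota$. We abbreviate $u_1:\dots:u_k:K$ by $\vec u:K$. The system $\mathcal R^G$ consists of $\mathcal R$ and the following rules.

$$
\begin{array}{lrcl}
\text{start}& f(\vec x)&\to&\langle\mathsf{nil},f(\vec x)\rangle\\
\text{move}& \langle K,f(x_1,\dots,x_n)\rangle&\rightleftarrows&f(x_1,\dots,\langle K,x_i\rangle,\dots,x_n)\\
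\text{read}& \langle K,u\rangle&\to&\langle u:K,u\rangle\\
\text{copy}& u:K&\to&u:u:K\\
\text{swap}& u:u':K&\to&u':u:K\\
\text{call}& \langle\vec u:K,x\rangle&\to&\langle\vec z:K,x\rangle\quad[\gamma]\\
\text{apply}& \langle\vec z:K,\ell\rangle&\to&r\quad[\pi]
\end{array}
$$

Here $f$ ranges over the non-value symbols of $\Sigma$, including $\approx$. There is a call rule for each $\gamma(\vec u;\vec z)\in G$. There is an apply rule for each rule $\Pi Z.\,\ell\to r\,[\pi]$ of $\mathcal R$ with outputs $\vec z$, and its logical variables are $Z$. In the other displayed rules, the logical variables are $u,u',\vec u,\vec z$.

The system $\mathcal R^G$ is finite and admissible. A carrier collects the values of a term, runs a program on them, and hands the results to a rule of $\mathcal R$.

**Lemma 4.5 (Soundness).** *The system $\mathcal R^G$ is conservative over $\mathcal R$. If it rewrites a $\Sigma$-equation to any trivial equation, then $\mathcal R$ also rewrites that equation to a trivial one. For constrained $\Sigma$-terms, $a\rightarrowtail^*_{\mathcal R^G}\cdot\sim b$ implies $a\xrightarrow{\sim}^*_{\mathcal R}b$.*

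*Proof.* For terms whose sort belongs to $\Sigma$, define an erasure by $|\langle K,t\rangle|=|t|$, extended homomorphically. Consider a step $s\to t$ of $\mathcal R^G$ at position $p$. If $p$ lies in the list argument of a carrier, then $|s|=|t|$. This covers all copy and swap steps. Start, move, read, and call steps also preserve the erasure.

Any remaining step uses a rule $\rho\in\mathcal R$ or its apply rule. Erasure commutes with instantiating $\Sigma$-terms and fixes values. Hence $|s|\to_{\rho,q}|t|$, where $q$ results from $p$ by deleting the edges that leave carriers. The first two claims follow, since the erasure of a trivial equation is trivial.

Which case occurs, and the pair $(\rho,q)$, depend only on the rule, on $p$, and on the skeleton of $s$. Now let $a\rightarrowtail^*\cdot\sim b$ along a trace $w'$. By Lemma 2.1, both conditions of Theorem 3.2 hold for $a$, $b$, and $w'$. All the term derivations involved pass through the same skeletons, so they erase to a single trace $w$ of $\mathcal R$. Theorem 3.2 gives $a\xrightarrow{\sim}_w b$. ∎

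**Lemma 4.6 (Completeness).** *Let $C$ contain the values of $\mathcal R$, and let $G\supseteq E_C$ be a witness basis. Let $a$ be a constrained $\Sigma$-term, $w$ a trace of $\mathcal R$, and $B$ a $C$-definable set in which every instance of $a$ has a $w$-reduct. Then $a\rightarrowtail^*_{\mathcal R^G}b$ for some $b$ with*

$$[\![b]\!]=\{t\in B\mid s\to_w t\text{ for some }s\in[\![a]\!]\}.$$

*Proof.* For the empty trace, take $b=a$.

Let $w=(\rho,p)$, where $\rho=\Pi Z.\,\ell\to r\,[\pi]$ has outputs $\vec z$. Let $S$ be the skeleton of $[\![a]\!]$, with holes named by fresh variables $\vec x$. Since $\rho$ is admissible, $S[\vec x]|_p=\ell\gamma$, where $\gamma$ maps the inputs into $\vec x$. Write $(S[\vec x])[r\gamma]_p=S'[\vec u']$, with $\vec u'$ over $\vec x$, $\vec z$, and $C$. The set $B$ is defined by $S'$ and a formula $\exists\vec y.\,\beta(\vec x',\vec y)$. By Lemma 4.3, some program $P$ exactly solves

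$$\theta(\vec x;\vec z,\vec y)=\pi\gamma\wedge\beta(\vec u',\vec y).$$

By assumption, $\exists\vec z,\vec y.\,\theta$ holds for every $\vec v$ with $S[\vec v]\in[\![a]\!]$.

We now construct the derivation, using Lemma 2.1 for every step. Start a carrier at the root, move it to each hole and read the value there, and then move it to $p$. These steps have no guards, so they apply to all instances. They establish the case $i=0$ of the following invariant.

> The instances are exactly the terms obtained from some $S[\vec v]\in[\![a]\!]$ by inserting a carrier at $p$ whose list holds, in a fixed order, the values of a run of $P$ of length $i$ on $\vec v$.

To pass from $i$ to $i+1$, use copy and swap to put copies of the next instruction's inputs at the front of the list. Then use the call rule of its scheme. Safety ensures that this rule applies to every instance. The reducts correspond exactly to the runs of length $i+1$.

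After the last instruction, put copies of the results for $\vec z$ at the front, and use the apply rule of $\rho$. Its guard holds in every instance because $P$ solves $\theta$. By exactness, the reducts are precisely the $(\rho,p)$-reducts of instances of $a$ that lie in $B$.

For $w=(\rho,p)w'$, let $B_1$ consist of the terms with skeleton $S'$ that have a $w'$-reduct in $B$. This set is $C$-definable by Lemma 3.1. Apply the one-step case to $B_1$, and then the induction hypothesis to $w'$ and $B$. Every $w$-derivation from $[\![a]\!]$ into $B$ passes through $B_1$, so the resulting set is the required one. ∎

## 5 Extracting Witness Bases from Simulations

For the converse, one LCTRS per model suffices. The admissible system $\mathcal R_{\mathsf{ev}}$ guesses values and evaluates a coded constraint on them.

It has a sort of lists, built as before, and sorts of commands and answers. For each theory sort $\iota$ it has a sort of codes, with constructors $\mathsf{top}$, $\mathsf{pop}$, and $\hat f$ for each non-value theory symbol $f$ with result sort $\iota$. Commands are built from $\mathsf{guess}_\iota$ and $\mathsf{test}$. The symbols $\mathsf{go}$, $\mathsf{chk}$, and $\mathsf{out}$ yield answers. Besides the calculation rules, the system has all well-sorted versions of the following rules, in which only $u$ and $z$ are logical.

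$$
\begin{aligned}
\mathsf{ev}(\hat f(A_1,\dots,A_n),K)&\to f(\mathsf{ev}(A_1,K),\dots,\mathsf{ev}(A_n,K))\\
\mathsf{ev}(\mathsf{top},u:K)&\to u\\
\mathsf{ev}(\mathsf{pop}(A),u:K)&\to\mathsf{ev}(A,K)\\
\mathsf{go}(\mathsf{guess}_\iota(Q),K)&\to\mathsf{go}(Q,z:K)\qquad(z\text{ of sort }\iota)\\
\mathsf{go}(\mathsf{test}(A),K)&\to\mathsf{chk}(\mathsf{ev}(A,K),K)\\
\mathsf{chk}(u,K)&\to\mathsf{out}(K)\quad[u]\\
\mathsf{any}_\iota&\to z
\end{aligned}
$$

Let $\theta(\vec x;\vec y)$ be value-free and satisfiable, where $y_1,\dots,y_m$ have sorts $\iota_1,\dots,\iota_m$. Adding conjuncts $y_j=y_j$, we may assume that every $y_j$ occurs in $\theta$. The code $\hat\theta$ replaces each symbol $f$ by $\hat f$, and the $j$-th variable of the list $\vec y,\vec x$ by $\mathsf{pop}^{j-1}(\mathsf{top})$. Let $s_\theta(\vec x)$ be the equation

$$\mathsf{go}(\mathsf{guess}_{\iota_m}(\cdots\mathsf{guess}_{\iota_1}(\mathsf{test}(\hat\theta))\cdots),\ \vec x:\mathsf{nil})\ \approx\ \mathsf{out}(\mathsf{any}_{\iota_1}:\dots:\mathsf{any}_{\iota_m}:\vec x:\mathsf{nil}),$$

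and put $e_\theta=\Pi\{\vec x,\vec y\}.\ s_\theta(\vec x)\ [\theta]$.

The left side of $s_\theta(\vec v)$ guesses a tuple $\vec d$ and evaluates $\theta(\vec v,\vec d)$. It reaches the root $\mathsf{out}$ exactly when the outcome is true. The right side always has root $\mathsf{out}$. This gives the following fact.

> (∗) For all values $\vec v$, the trivial reducts of $s_\theta(\vec v)$ are the equations $\mathsf{out}(\vec d:\vec v:\mathsf{nil})\approx\mathsf{out}(\vec d:\vec v:\mathsf{nil})$ with $\theta(\vec v,\vec d)$ true. All of them are reached along one trace, which depends only on $\theta$.

By Theorem 3.2, $e_\theta$ therefore reduces by $\xrightarrow{\sim}^*$ to the trivial and value-free constrained equation

$$\Pi\{\vec x,\vec y\}.\ \mathsf{out}(\vec y:\vec x:\mathsf{nil})\approx\mathsf{out}(\vec y:\vec x:\mathsf{nil})\ [\theta].$$

**Lemma 5.1 (Extraction of Programs).** *Let $\mathcal R'$ be admissible and conservative over $\mathcal R_{\mathsf{ev}}$. Suppose that its most general steps reduce every $e_\theta$ to a trivial equation over the signature of $\mathcal R_{\mathsf{ev}}$. Then $\mathcal M$ has a witness basis.*

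*Proof.* Let $C$ contain the values of $\mathcal R'$. Let $G$ consist of $E_C$ and the guards of $\mathcal R'$, each with the inputs and outputs of its rule. An unsatisfiable constraint is solved by free choices. So let $\theta$ be satisfiable and value-free, and take a derivation $e_\theta\rightarrowtail^*e'$ as in the hypothesis. After $i$ steps, the constraint is

$$\theta\wedge\pi_1\gamma_1\wedge\dots\wedge\pi_i\gamma_i.$$

The initial term part contains no values and none of the variables $\vec y$. Hence each $\gamma_i$ maps inputs to variables in $\vec x$, to earlier outputs, or to values in $C$. After loading $C$ into variables, the formulas $\pi_i\gamma_i$ thus form a sequence of $G$-instructions with inputs $\vec x$.

Suppose that $\theta(\vec v,\vec d_0)$ holds. A run on $\vec v$ through $\pi_i\gamma_i$, extended by $\vec y\mapsto\vec d_0$, satisfies the displayed constraint. The side condition of step $i+1$ then provides an extension of the run. So the program is safe on $\vec v$.

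A complete run instantiates the derivation to an $\mathcal R'$-derivation from $s_\theta(\vec v)$ to an instance of $e'$. By conservativity and (∗), both sides of this instance are $\mathsf{out}(\vec d:\vec v:\mathsf{nil})$ for some $\vec d$ with $\theta(\vec v,\vec d)$. At the positions of $\vec d$ on its left side, $e'$ has program variables or values in $C$. Taking the corresponding variables as result variables yields a program that solves $\theta$. ∎

We can now prove the main theorem.

**Theorem 5.2 (Characterization of Simulability).** *For a model $\mathcal M$ with finitely many sorts and non-value symbols, the following are equivalent.*

1. *$\mathcal M$ has a witness basis.*
2. *For every left-linear LCTRS $\mathcal R$, with signature $\Sigma$, and every finite set $C$ of values, there is an admissible $\mathcal R'$, conservative over $\mathcal R$, such that*
$$a\xrightarrow{\sim}^*_{\mathcal R}b\iff a\rightarrowtail^*_{\mathcal R'}\cdot\sim b$$
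*for all constrained $\Sigma$-terms $a,b$ with the values of $b$ in $C$.*
3. *For every left-linear LCTRS $\mathcal R$, with signature $\Sigma$, there is an admissible $\mathcal R'$, conservative over $\mathcal R$, whose most general steps reduce every $\mathcal R$-joinable constrained equation to a trivial $\Sigma$-equation.*

*Proof.* Assume (1). Making $\mathcal R$ admissible preserves its steps on terms, and hence preserves $\xrightarrow{\sim}$ by Theorem 3.2. Enlarge $C$ to contain the values of $\mathcal R$, take a witness basis $G\supseteq E_C$, and put $\mathcal R'=\mathcal R^G$. Lemma 4.5 gives conservativity and the implication from right to left in (2).

If $a\xrightarrow{\sim}_w b$, apply Lemma 4.6 with $B=[\![b]\!]$. By Theorem 3.2, its hypothesis holds and the resulting instance set is $[\![b]\!]$. This proves (2). For (3), take the trace from Corollary 3.3, and let $B$ be the set of trivial equations with its final skeleton.

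Conversely, each of (2) and (3), applied to $\mathcal R_{\mathsf{ev}}$, gives the hypothesis of Lemma 5.1. ∎

The system $\mathcal R^G$ is not terminating. It serves to establish the boundary and is not meant as an implementation.

## 6 Witness Bases and Finite Axiomatizability

We now express condition (1) in standard model-theoretic terms. Let $T_C$ be the first-order theory of $\mathcal M$ in the language of the non-value theory symbols and the constants in $C$. Write $T^\forall$ for the set of universal consequences of a theory $T$. We say that $T$ is *finitely axiomatizable over its universal part* if it is axiomatized by $T^\forall$ and finitely many further sentences.

The behavior of $\mathsf{Bool}$, the connectives, and the equality symbols is described by universal sentences. We may therefore identify constraints with quantifier-free formulas.

A theory is *model complete* if every formula is equivalent, modulo the theory, to an existential one. In our setting, this means that existential constraints are closed under negation. If $T_{C_0}$ is model complete, so is $T_C$ for every $C\supseteq C_0$. We use three standard facts [6].

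- A structure satisfies $T^\forall$ if and only if it embeds in a model of $T$.
- A model complete theory is axiomatized by $\forall\exists$-sentences.
- Every embedding between models of a model complete theory is elementary.

**Theorem 6.1 (Witness Bases of Model Complete Theories).** *Suppose that $T_{C_0}$ is model complete. Then $\mathcal M$ has a witness basis if and only if $T_C$ is finitely axiomatizable over its universal part for some finite $C\supseteq C_0$.*

*Proof.* ($\Leftarrow$) By compactness, the finitely many additional axioms can be taken to be sentences $\forall\vec u\,\exists\vec z.\,\gamma_j$ with $\gamma_j$ a constraint. Let $G$ consist of $E_C$ and the schemes $\gamma_j(\vec u;\vec z)$. Every scheme has outputs for all inputs, so all $G$-programs are safe.

Fix a value-free $\theta(\vec x;\vec y)$. Let $P_n$ be the instruction sequence consisting of $n$ rounds. Each round calls every scheme on every well-sorted tuple of variables available at the start of that round. We claim that for some $n\ge1$,

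$$\mathcal M\models\Big((\exists\vec y.\,\theta(\vec x,\vec y))\wedge\bigwedge P_n\Big)\Rightarrow\bigvee_{\vec o}\theta(\vec x,\vec o),$$

where $\vec o$ ranges over the well-sorted tuples of variables of $P_n$.

Suppose not. By compactness, there are a model $\mathcal N$ of $T_C$ and a valuation in it satisfying $\exists\vec y.\,\theta$, all instructions of all $P_n$, and all formulas $\neg\theta(\vec x,\vec o)$. Because of the elementary schemes, the values of the variables form a substructure $\mathcal A$ of $\mathcal N$. This substructure satisfies $T_C^\forall$ and every $\forall\vec u\,\exists\vec z.\,\gamma_j$. Hence $\mathcal A\models T_C$, and $\mathcal A$ is an elementary substructure of $\mathcal N$. So $\mathcal A$ contains a witness for $\exists\vec y.\,\theta$, a contradiction.

For such an $n$, run $P_n$, evaluate each $\theta(\vec x,\vec o)$, and select the first tuple for which it is true. This program solves $\theta$.

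($\Rightarrow$) Let $G$ be a witness basis, and let $C\supseteq C_0$ contain its values. For each $\gamma(\vec u;\vec z)\in G$, choose a constraint $\gamma'(\vec u,\vec z')$ such that $T_C$ proves $\neg\exists\vec z.\,\gamma\Leftrightarrow\exists\vec z'.\,\gamma'$. Then $T_C$ contains the sentence

$$\forall\vec u\,\exists\vec z,\vec z'.\ \gamma\vee\gamma'.$$

Let $\mathcal A$ satisfy $T_C^\forall$ and these finitely many sentences, and embed it in a model $\mathcal N$ of $T_C$. Suppose that a scheme $\gamma$ has outputs in $\mathcal N$ for inputs from $\mathcal A$. Then $\gamma'$ has no witness for these inputs, so $\gamma$ has outputs in $\mathcal A$.

Consider an existential formula with parameters from $\mathcal A$ that is true in $\mathcal N$. Treating constants as parameters, write it as $\exists\vec y.\,\theta(\vec v,\vec y)$ with $\theta$ value-free. Let $P$ solve $\theta$. That $P$ solves $\theta$ is expressed by a sentence of $T_C$, so it also holds in $\mathcal N$. Run $P$ on $\vec v$ in $\mathcal N$, choosing all outputs in $\mathcal A$. The result is a witness in $\mathcal A$.

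It follows that every $\forall\exists$-sentence true in $\mathcal N$ is true in $\mathcal A$. Hence $\mathcal A\models T_C$. ∎

In the following list, the Boolean part and the values are left implicit.

**Corollary 6.2 (Classification).** *The conditions of Theorem 5.2 hold for*

- *all finite models, in particular bit vectors of finitely many widths;*
- *$(\mathbb Q,<)$ and integer difference logic $(\mathbb Z,<,\mathsf{succ})$;*
- *$(\mathbb Z,+,\times,<)$, possibly with finitely many further computable operations.*

*They fail for*

- *an infinite set with equality only;*
- *$(\mathbb Z,+,-,<)$, $(\mathbb Q,+,-,<)$, and $(\mathbb R,+,-,<)$;*
- *$(\mathbb R,+,-,\times,<)$.*

*Proof.* We use the usual axiomatizations and quantifier elimination results [6, 8]. For a finite model, $T_{\mathcal Val}$ is universally axiomatized and has quantifier elimination. The theories of $(\mathbb Q,<)$ and $(\mathbb Z,<,\mathsf{succ})$ are finitely axiomatized and have quantifier elimination. Theorem 6.1 applies in these cases.

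For nonlinear integer arithmetic we give a basis directly. Every decidable relation on $\mathbb Z$ is existentially definable there, by the Davis–Putnam–Robinson–Matiyasevich theorem [9]. Such a relation becomes a scheme when the quantified variables are made additional outputs. Take schemes for $0$, for the successor, for a computable pairing bijection and its inverse, and for converting between Booleans and $\{0,1\}$. Add a scheme with inputs $i,n$ and output $m$ for the decidable relation

> $n$ and $m$ code well-sorted tuples $\vec v$ and $\vec d$ that satisfy the $i$-th value-free constraint $\theta(\vec x;\vec y)$.

A program for $\theta$ builds its index $i$, encodes the inputs, calls this scheme, and decodes the output.

Each theory in the second list is model complete, with $0$ and $1$ named in the arithmetic cases. Every formula is then also equivalent to a universal one, so $T_C$ follows from $T_{C_0}\cup T_C^\forall$. If $T_C$ were finitely axiomatizable over $T_C^\forall$, compactness would show that finitely many of the usual axioms of $T_{C_0}$ suffice. It is therefore enough to find, for all $C$ and $n\ge2$, a substructure of a model of $T_C$ that satisfies the usual axioms with parameter at most $n$ but violates another. Below, $C$ stands for its non-Boolean elements.

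*Equality.* The axioms assert the existence of $k$ distinct elements. Take a finite set that contains $C$ and has at least $n$ elements.

*Linear integer arithmetic.* The non-universal axioms assert division with remainder by each $k\ge2$. The lexicographically ordered group $\mathbb Q\times\mathbb Z$ is an elementary extension of $\{0\}\times\mathbb Z\cong\mathbb Z$. Its subgroup $\mathbb Z[1/n!]\times\mathbb Z$ has division with remainder by every $k\le n$. For a prime $p>n$, this fails at the element $(1,0)$.

*Linear rational and real arithmetic.* The non-universal axioms assert divisibility by each $k\ge2$. Take the $\mathbb Z[1/n!]$-module generated by $C$. It is divisible by every $k\le n$. As a non-zero, finitely generated, torsion-free module over a principal ideal domain, it is free. So it is not divisible by any prime $p>n$.

*Nonlinear real arithmetic.* Beyond the ordered field axioms, positive elements must have square roots, and polynomials of each odd degree $k$ must have roots. Let $K_0=\mathbb Q(C)$. Let $K$ be the least subfield of $\mathbb R$ that contains $K_0$ and is closed under real roots of non-zero polynomials of degree at most $n$. Every element of $K$ lies in a tower over $K_0$ whose steps have degree at most $n$. Its degree over $K_0$ thus has no prime factor greater than $n$.

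The algebraic numbers in the finitely generated field $K_0$ form an extension of $\mathbb Q$ of some finite degree $d$. For a prime $p>\max(n,d)$, the polynomial $X^p-2$ has no root in $K_0$. A binomial of prime degree without a root is irreducible. Hence $X^p-2$ has no root in $K$. ∎

## 7 Limits of Most General Rewriting with Case Splitting

Theorem 5.2 concerns simulations that exhibit a common reduct over the original signature. A tool may also split constraints [14], and it might establish joinability without computing that reduct. We now allow both.

A *most general proof* of a constrained equation $e$ in an admissible LCTRS $\mathcal R'$ is a finite tree of constrained terms. Its root is $e$, and its leaves are trivial equations over the signature of $\mathcal R'$. Each inner node $a$ has either

- one child $b$ with $a\rightarrowtail_{\mathcal R'}b$, or
- children $b_1,\dots,b_m$ with $[\![a]\!]\subseteq[\![b_1]\!]\cup\dots\cup[\![b_m]\!]$.

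The second case covers arbitrary case splits and equivalence transformations.

Let the signature of $\mathcal R'$ extend that of $\mathcal R$ by term sorts and term symbols. We call $\mathcal R'$ *sound* for $\mathcal R$ if, whenever it rewrites a ground equation over the signature of $\mathcal R$ to a trivial equation, $\mathcal R$ does so too.

A *choice function* for a rule assigns, to each input tuple for which the guard is satisfiable, an output tuple that satisfies it. Fix one for each rule of $\mathcal R'$. A trace *accepts* a term if the derivation along it, with outputs given by these functions, exists and ends in a trivial equation.

**Lemma 7.1 (From Proofs to Traces).** *If $e$ has a most general proof with $m$ nodes, then there are at most $m$ traces, each of length at most $m$, such that every instance of $e$ is accepted by one of them.*

*Proof.* Take the traces along the branches, and follow an instance down from the root. At a rewrite node, its chosen reduct is an instance of the child by Lemma 2.1. At any other inner node, it is an instance of some child. At a leaf, it is trivial. ∎

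**Theorem 7.2 (No Simulation over Linear Integer Arithmetic).** *Let $\mathcal M$ be $(\mathbb Z,+,-,<)$, possibly with finitely many further Presburger-definable operations. The LCTRS $\mathcal R_{\mathsf{mod}}$ of Example 1.2 is admissible, terminating, and confluent, and every $e_k$ is joinable. If $\mathcal R'$ is admissible and sound for $\mathcal R_{\mathsf{mod}}$, then $e_k$ has a most general proof in $\mathcal R'$ for only finitely many primes $k$.*

*Proof.* The symbols $\mathsf{mod}$, $\mathsf{sub}$, $\mathsf{rem}$, and $\mathsf{res}$ take integers and return a term sort that is an argument sort of $\approx$ only. Their arguments can only be calculated, and the six rules apply only when all arguments are values. The second rule decreases a positive counter, and the fourth and fifth move $x$ towards the interval $[0,k)$ without crossing it. So the system terminates.

Apart from the order of independent steps, the only choice is that of $y$ in the first rule. Every choice leads to the normal form $\mathsf{res}(x\bmod k)$, so the system is confluent. Choosing $y=x/k$ joins every instance of $e_k$ along one trace of length $k+3$. Thus $e_k$ is joinable by Corollary 3.3.

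Now consider $\mathcal R'$, and identify the Booleans with $0$ and $1$. Each rule has a Presburger-definable choice function: order $\mathbb Z$ as $0,1,-1,2,\dots$, and take the lexicographically least output. A definable function is affine, with rational coefficients, on each of finitely many definable pieces of its domain [4]. By quantifier elimination, each piece is a Boolean combination of linear inequalities and congruences. Let $N\ge2$ be a common multiple of all moduli and denominators used for the finitely many choice functions.

Say that a statement about $x$ holds *eventually* if, for some $j$, it holds for all sufficiently large multiples $x$ of $N^j$. This notion is closed under finite conjunctions. Call a partial integer function $g$ *tame* if eventually $g(x)=\alpha x+\beta$, for fixed $\alpha\in\mathbb Z[1/N]$ and $\beta\in\mathbb Z$.

A linear inequality in tame functions eventually has a constant truth value. So does a congruence modulo a divisor of $N$, because $\alpha x$ is eventually a multiple of $N$. A tuple of tame functions therefore eventually stays in one piece of a given choice function, or eventually stays outside its domain. In the first case the outputs are again tame. Their slopes $\alpha$ lie in $\mathbb Z[1/N]$, and their constant terms are integers because both the output and $\alpha x$ are eventually integers.

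Let $k$ be a prime not dividing $N$, and let $s_x$ be the equation $\mathsf{mod}(x,k)\approx\mathsf{res}(0)$. Matching an admissible rule depends only on the skeleton. By induction on a trace, the chosen derivation from $s_x$ either eventually fails to exist, or eventually exists and ends in a fixed skeleton filled with tame functions. Triviality is then impossible or amounts to a conjunction of equations between these functions. So, for each trace, whether it accepts $s_x$ is eventually constant.

Suppose that $e_k$ has a most general proof. Choose $j$ and a threshold that work for all the traces of Lemma 7.1. For a multiple $x$ of $kN^j$ above the threshold, $s_x$ is an instance of $e_k$, so one of the traces accepts it. That trace then accepts $s_x$ for every multiple $x$ of $N^j$ above the threshold, including large powers of $N$. Such a power is not divisible by $k$, so $s_x$ is not joinable in $\mathcal R_{\mathsf{mod}}$. This contradicts soundness. ∎

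Over finite models a simulation exists, and it remains to determine its cost. Call a constrained equation *$n$-joinable* if it has a trace as in Corollary 3.3 of length at most $n$, along which all skeletons have size at most $n$.

**Theorem 7.3 (Overhead over Finite Models).** *For a finite model $\mathcal M$, the following are equivalent.*

1. *$\mathsf{NP}\subseteq\mathsf{P/poly}$.*
2. *For every left-linear LCTRS $\mathcal R$ there are an admissible $\mathcal R'$, sound for $\mathcal R$, and a polynomial $q$ such that every $n$-joinable equation has a most general proof in $\mathcal R'$ with at most $q(n)$ nodes.*

*If they hold, no case splitting is needed in (2).*

*Proof.* Assume (1). Finding a witness for a given constraint and input tuple is an $\mathsf{NP}$ search problem. By the usual reduction of search to decision, it has Boolean circuits of polynomial size. The schemes $G=E_{\mathcal Val}$ can evaluate Boolean gates and convert between values and bit strings. So every constraint is solved by a $G$-program of polynomial length, and the construction of Lemma 4.3 makes the program exact with linear overhead.

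Make $\mathcal R$ admissible and take $\mathcal R^G$, which is sound by Lemma 4.5. For an $n$-joinable equation, the proof of Lemma 4.6 uses at most $n$ constraints $\theta$. Each combines a triviality test with at most $n$ step descriptions from Lemma 3.1, and so has polynomial size. Traversing a term takes $O(n)$ steps. Each instruction takes a number of copy and swap steps polynomial in the length of the list. The whole derivation has polynomial length.

Conversely, assume (2) for $\mathcal R_{\mathsf{ev}}$. Put

$$\theta_m(\vec x;\vec y)=\bigwedge_D\big(x_D\Rightarrow D(\vec y)\big),$$

where $D$ ranges over the three-literal clauses on Boolean variables $y_1,\dots,y_m$. A Boolean tuple $\vec v$ selects a 3-CNF formula, which is satisfiable exactly when $\exists\vec y.\,\theta_m(\vec v,\vec y)$ holds.

The equation $e_{\theta_m}$ is $n$-joinable for some $n$ polynomial in $m$. Lemma 7.1 thus gives polynomially many traces of polynomial length. If $\vec v$ selects a satisfiable formula, one of them accepts $s_{\theta_m}(\vec v)$. Otherwise none does, by soundness and (∗).

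Fix one of these traces. Its skeletons do not depend on $\vec v$. They may be large, but each hole holds a fixed one of polynomially many quantities: an entry of $\vec v$, a value of $\mathcal R'$, or an output of some step. Each step tests and computes a function on a fixed finite domain. Triviality of the final term is impossible or amounts to a set of equalities between these quantities. Acceptance is therefore computed by a circuit of polynomial size. The disjunction of these circuits decides 3-SAT on $m$ variables, which gives (1). ∎

The bound counts proof nodes only, so it does not depend on the cost of checking their side conditions.

## 8 Related Work

The closest work is that of Takahata et al. [17], who define most general rewriting, prove commutation, and relate single steps to the original relation by subsumption. Aoto, Nishida, and Schöpf [3] interpret most general and partial steps through sets of instances; Lemma 2.1 is a statement of that kind. The necessity of condition (1) in Theorem 3.2 is the soundness property of constrained rewriting [7]. Existential descriptions of term derivations also underlie rewriting modulo SMT [12].

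Nishida, Nishie, and Kojima [10] observe that most general steps can fail when extra variables must be chosen suitably. They extend rewriting induction by quantifying those variables existentially in the equation. The search described after Corollary 3.3 rests on the same idea of postponing the choice. Our negative results show that, over linear integer arithmetic, no finite transformation of the rules can substitute for an extension of the rewrite relation.

Programs in the sense of Definition 4.1 are nondeterministic circuits for Skolem functions. Akshay et al. [1] show that their Presburger circuits need a division gate for every prime. They also show that Boolean Skolem functions have polynomial circuits exactly when $\mathsf{NP}\subseteq\mathsf{P/poly}$, with one direction due to [2]. These are the phenomena behind Theorems 7.2 and 7.3. What we add is that they limit every finite left-linear rewrite system, including those with new symbols and case splitting. Circuits over arbitrary structures, and their connection with quantifier elimination, go back to Poizat [11]. The compactness argument in Theorem 6.1 is the one familiar from Herbrand's theorem.

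## 9 Conclusion

Whether rule transformations can give most general rewriting the power of the original relation is a property of the background model. For finite left-linear systems and conservative simulations, that property is the existence of a witness basis. For model complete theories it is finite axiomatizability over the universal part, after naming finitely many values. Over linear integer arithmetic, simulation fails even for a terminating and confluent system and in the presence of case splitting. Over bit vectors it succeeds, but needs superpolynomial overhead unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

For pure equality and for rational and real arithmetic, we have ruled out only simulations that exhibit a common reduct over the original signature. We leave open a characterization of the models that admit the merely sound simulations of Section 7.
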